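# The optimal constant for universal bandwidth selection in expected $L^1$ error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devroye and Lugosi proved in 1996 that the bandwidth of a kernel density estimate can be chosen from the data so that, for every density, the expected $L^1$ error is asymptotically at most three times that of the best bandwidth. We determine the best constant that can replace $3$. In every dimension, its infimum over nonnegative kernels is $(3+\sqrt2)/2\approx2.207$. No kernel and no selector can do better, even for bounded densities, so Stone's optimality theorem for cross-validation has no $L^1$ analogue. Conversely, for an explicit family of heavy-tailed kernels, we construct selectors whose constants approach this value, and we prove a finite-sample oracle inequality that places no assumption on the density.

**Keywords:** Density estimation, bandwidth selection, total variation, oracle inequality, hypothesis selection, distribution-free.

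## 1 Introduction

Let $X_1,\dots,X_n$ be drawn independently from an unknown density $f$ on $\mathbb R^d$. Given a *kernel* $K$, by which we mean a probability density, and a bandwidth $h>0$, the kernel estimate and its risk are
$$f_{n,h}=\frac1n\sum_{i=1}^nK_h(\cdot-X_i),\qquad \mathcal R_n(f,h)=\mathbb E\,\mathrm d_{\rm TV}(f_{n,h},f),$$
where $K_h(x)=h^{-d}K(x/h)$, $\mathrm d_{\rm TV}(p,q)=\frac12\|p-q\|$, and $\|\cdot\|$ is the $L^1$ norm. A *selector* $H_n$ is a measurable choice of bandwidth based on the data and, if desired, an independent random seed. We write $\mathcal R_n(f,H_n)$ for the risk of $f_{n,H_n}$.

**Definition 1 (Universal constant).** The universal constant of a kernel $K$ is
$$\mathsf C(K)=\inf_{(H_n)}\ \sup_f\ \limsup_{n\to\infty}\frac{\mathcal R_n(f,H_n)}{\inf_{h>0}\mathcal R_n(f,h)},$$
where the supremum runs over all densities on $\mathbb R^d$.

Under squared $L^2$ loss, cross-validation asymptotically matches the best bandwidth for every bounded density (Stone, 1984). Under $L^1$ loss, the same is possible given smoothness and tail conditions (Hall and Wand, 1988). Without conditions on $f$, Devroye and Lugosi (1996, 1997) proved that $\mathsf C(K)\le3$ for suitably regular kernels. Their work leaves open how small the constant can be, and in particular whether it can equal $1$. The answer turns out to be
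$$c_*=\frac{3+\sqrt2}{2}.$$

### 1.1 A constant below $c_*$ is impossible

Let $\mathcal D$ be the complete metric space of densities bounded by $1$, with the $L^1$ distance.

**Theorem 1.1.** *Fix any $d\ge1$, any kernel $K$, and any sequence of selectors $(H_n)$. For all $f$ in a dense $G_\delta$ subset of $\mathcal D$,*
$$\limsup_{n\to\infty}\frac{\mathcal R_n(f,H_n)}{\inf_{h>0}\mathcal R_n(f,h)}\ge c_*.$$

The reason is that a sample cannot detect very fast oscillations of $f$, although these oscillations can decide which bandwidth is best.

### 1.2 Pareto kernels

The matching upper bound uses kernels that spread their mass over many scales.

**Definition 2 (Pareto kernel).** For $\alpha\in(0,1)$, let $K^{(\alpha)}$ be the density proportional to $\max\{1,|x|\}^{-d-\alpha}$.

**Theorem 1.2.** *For every $d\ge1$ and all sufficiently small $\alpha$, we have $\mathsf C(K^{(\alpha)})\le c_*+C_d\,\alpha^{1/6}$. Consequently, in every dimension,*
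$$\inf_K\mathsf C(K)=\frac{3+\sqrt2}{2}.$$

**Prior work on selection in total variation.** The factor $3$ comes from the minimum distance method of Yatracos (1985); see Devroye and Lugosi (2001). For selection among arbitrary densities with high probability, this factor is optimal, while estimators allowed to leave the list achieve $2$ (Chan et al., 2014; Bousquet, Kane and Moran, 2019). In expectation, randomized selection achieves $2$ for two candidates (Mahalanabis and Štefankovič, 2008), but the optimal factor tends to $3$ as the list grows (Aamand et al., 2025). These lower bounds choose the candidates adversarially, so they do not determine the constant for kernel estimates. Oracle inequalities for bandwidth selection under other norms are given by Goldenshluger and Lepski (2011) and Lacour, Massart and Rivoirard (2017).

Hiding fine structure from a finite sample is an established source of impossibility results (Donoho, 1988; Bousquet, Kane and Moran, 2019; Hore and Barber, 2026, Theorem 1.1). From Hore and Barber we also use a convergence theorem for total variation after convolution, and the control of such distances through Jensen's and McDiarmid's inequalities.

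### 1.3 Our contributions

- We prove a lower bound that holds for **every kernel**, including all the usual nonnegative ones.
- We give **distribution-free comparisons** between the errors at two bandwidths. They separate the error due to smoothing from the error due to isolated observations, although neither error can itself be estimated.
- We turn these comparisons into a selector whose constant matches the lower bound as $\alpha\to0$.

### 1.4 Organization of the paper

Section 2 develops properties of the Pareto kernel estimate. Section 3 compares two bandwidths, Section 4 constructs the selector, and Section 5 discusses remaining questions. The proofs are in the appendix.

## 2 Properties of the Pareto kernel estimate

From now on $K=K^{(\alpha)}$, with $\alpha$ small enough in terms of $d$. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $d$. Set
$$\varepsilon=\alpha^{1/3},\qquad\Lambda=e^{1/\varepsilon},\qquad\Gamma=e^{1/\varepsilon^2}.$$
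We use the first $N=\lfloor n/(1+\varepsilon)\rfloor$ observations for training and the rest for validation. Let $\mu$ be the empirical measure of the training sample and $P$ the law with density $f$. Writing convolution as juxtaposition, define
$$f_t=K_t\mu,\qquad q_t=K_tf,\qquad L_t=\int(f-f_t)_+,\qquad R_t=\mathbb EL_t=\mathcal R_N(f,t).$$

Let $B_\sigma$ be the uniform density on the ball $\mathbb B(0,\sigma)$. Then
$$K_t=\int B_\sigma\,w_t(d\sigma),\qquad w_t(d\sigma)=\alpha t^\alpha\sigma^{-1-\alpha}\mathbf 1\{\sigma\ge t\}\,d\sigma,$$
and therefore
$$K_s=(s/t)^\alpha K_t+\int_s^tB_\sigma\,w_s(d\sigma)\qquad(s<t).\tag{2.1}$$
A range of scales with ratio $\Lambda^{O(1)}$ has weight $O(\varepsilon^2)$. Also, $\log K_t$, $\log f_t$ and $\log q_t$ are all $(d+1)/t$-Lipschitz.

### 2.1 The bias

Write $\delta_t=\|q_t-f\|$. Jensen's inequality gives $\delta_t\le2R_t$.

**Proposition 2.1.** *For every density $f$:*

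1. *$\|q_t(\cdot+z)-q_t\|\lesssim\alpha(|z|/t)\,\delta_t$ for all $z$;*
2. *$\|Jf-f\|\lesssim\delta_t$ for every density $J$ supported in $\mathbb B(0,t)$;*
3. *if $s\le t\le\Gamma^3s$, then $\delta_t\le2\delta_s$ and $\|q_t-q_s\|\lesssim\varepsilon\delta_s$.*

### 2.2 Enlarging the bandwidth

All our remainder terms are controlled by the functional
$$\Psi_t(p)=\int\min\{p,\sqrt{pY_t}\},\qquad Y_t=\frac{\Lambda^{5d}}{Nt^d}.$$
It is $1$-Lipschitz on nonnegative functions in $L^1$, nonincreasing in $t$, and at least $\int\min\{p,Y_t\}$.

**Proposition 2.2.** *If $t\ge\Gamma s$, then $\Psi_t(f)\lesssim R_s/\varepsilon+N^{-1/2}$.*

**Proposition 2.3.** *If $\Gamma s\le t\le\Gamma^3s$, then $R_t\le(1+O(\varepsilon))R_s+O(N^{-1/2})$.*

Thus we may enlarge the best bandwidth at little cost, after which any term of order $\varepsilon^2\Psi_t(f)$ is negligible.

## 3 Distribution-free comparison of two bandwidths

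### 3.1 Isolated mass

Let $\kappa$ be uniform on $[1/\Lambda,2/\Lambda]$, and define the *isolation radius*
$$\ell(x)=\sup\{\sigma:N\,P(\mathbb B(x,\sigma))\le\kappa\}.$$
This function is $1$-Lipschitz. Mass that an observation at $x$ deposits within distance $\ell(x)$ is almost entirely wasted, because $f$ has very little mass there. Averaging over $\kappa$ only, set
$$m_t=\mathbb E_\kappa\int P\{\ell\ge2\sigma\}\,w_t(d\sigma),\qquad A_t=\mathbb E_\kappa\int_{\{\ell\ge t/\Lambda^3\}}(f-f_t)_+.$$
Here $m_t$ measures the wasted mass, and $A_t$ is the part of $L_t$ incurred at isolated locations.

Now fix $s,t$ with $t\ge\Gamma s$. Put $\tau=t/(3\Lambda^3)$ and $\theta=(s/\tau)^\alpha$. Let $\nu$ be the restriction of $w_s$ to $[s,\tau]$, which has mass $1-\theta$. Writing $[\,\cdot\,]_a^b$ for truncation to $[a,b]$, define
$$\rho=\Big[\big(\Lambda/(Nf_t)\big)^{1/d}\Big]_s^t,\qquad g=\theta f_t+\int\mathbf 1\{\sigma\ge\rho\}B_\sigma\mu\;\nu(d\sigma),$$
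$$\omega=\big[Ns^df_t/\Lambda-1\big]_0^1,\qquad\varphi=(1-\omega)\mathbf 1\{f_t>g\},\qquad T=\int(f_t-g)_+.$$
All of these are computable from the training sample. Roughly, $g$ is $f_s$ with its sparsely sampled scales removed. Finally, let
$$\beta_{s,t}=T-m_s+\theta m_t,\qquad\gamma_{s,t}=\mathbb E_\kappa\int\varphi\,\big(f\,\mathbf 1\{\ell\ge\rho/\Lambda^3\}-g\big)+\theta m_t.$$

Write $M_t=R_{t/\Gamma}/\varepsilon+\Delta$, where $\Delta=C_{d,\alpha}\sqrt{\log n/n}$ with a sufficiently large constant.

**Theorem 3.1.** *Fix any density $f$ and any $t\ge\Gamma s$. With probability $1-O(n^{-2})$, the following hold up to additive errors $O(\varepsilon^2(M_s+M_t))$:*
$$\begin{aligned}
&\text{(a)}\ \ L_t\le L_s+\beta_{s,t}, &&\text{(b)}\ \ L_s\le L_t+\beta_{s,t}+m_s-m_t,\\
&\text{(c)}\ \ \beta_{s,t}\le L_t-A_t, &&\text{(d)}\ \ \beta_{s,t}+m_s\le L_t-A_t+\gamma_{s,t},\\
&\text{(e)}\ \ \gamma_{s,t}\le A_s.
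\end{aligned}$$

By (a), $\beta_{s,t}$ bounds the cost of smoothing too much. Parts (b)–(d) bound the cost of smoothing too little, with the same additive error:
$$L_s\le2L_t-A_t-m_t+\min\{m_s,\gamma_{s,t}\}.\tag{3.1}$$
By (c) and (e), the two costs of choosing a given bandwidth are charged to disjoint parts of its error. This is the source of the improvement over the factor $3$.

### 3.2 Estimating the comparison terms

We cannot tell whether an individual point is isolated, but we can estimate integrals over the isolated points.

**Proposition 3.2.** *There are statistics $\hat m_t,\hat\beta_{s,t},\hat\gamma_{s,t}$ such that, for every $f$ and every fixed $t\ge\Gamma s$, with probability $1-O(n^{-2})$,*
$$|\hat m_t-m_t|\lesssim\varepsilon^2M_t,\qquad|\hat\beta_{s,t}-\beta_{s,t}|+|\hat\gamma_{s,t}-\gamma_{s,t}|\lesssim\varepsilon^2(M_s+M_t).$$

The estimators are linear combinations of small counts, as in work on distributions over large alphabets (Valiant and Valiant, 2011; Jiao, Han and Weissman, 2018).

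## 4 A selector with nearly optimal constant

### 4.1 A game in two coordinates

**Lemma 4.1.** *For any finite family of points $(b_i,v_i)\in[0,\infty)^2$, there is a probability vector $\xi$ such that*
$$\sum_i\xi_i\max\{b_i,\ b_j+v_i-v_j\}\le(c_*-1)(b_j+v_j)\qquad\text{for all }j.$$

### 4.2 The selector

Let $\mathcal T=\{\Gamma^i:i\in\mathbb Z\}\cap[n^{-2},\Gamma^3n]$. Below, $s$ and $t$ range over $\mathcal T$, and a maximum over an empty set is $0$.

1. Use the validation sample to compute the minimum distance estimate $\hat f$ among $\{f_t\}_{t\in\mathcal T}$. Set $z_t=\mathrm d_{\rm TV}(f_{t/\Gamma},\hat f)$.
2. Compute
$$b_t=\sqrt\varepsilon z_t+\max_{s<t}(\hat\beta_{s,t}-\sqrt\varepsilon z_s)_+,\qquad v_s=\sqrt\varepsilon z_s+\min\Big\{(\hat m_s)_+,\ \max_{t>s}(\hat\gamma_{s,t}-\sqrt\varepsilon z_t)_+\Big\}.$$
3. Find $\xi$ as in Lemma 4.1 by linear programming, and draw $H_n$ from $\xi$.

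The terms involving $z_t$ serve only to absorb remainders.

**Theorem 4.2.** *For all sufficiently small $\alpha$, every $n\ge2$, and every density $f$,*
$$\mathcal R_n(f,H_n)\le\big(c_*+C_d\,\alpha^{1/6}\big)\inf_{n^{-2}\le h\le n}\mathcal R_n(f,h)+C_{d,\alpha}\sqrt{\frac{\log n}n}.$$

## 5 Discussion

Without assumptions on the density, the unavoidable price of choosing a bandwidth from the data is a factor $(3+\sqrt2)/2$ in expected $L^1$ error. This lies strictly between the factors $2$ and $3$ of general hypothesis selection.

Pareto kernels identify the constant, but their heavy tails give slow rates for smooth densities, and we do not recommend them for routine use. We have not determined whether a single kernel attains the infimum, nor the exact value of $\mathsf C(K)$ for the Gaussian or Epanechnikov kernel. Kernels taking negative values are also outside our analysis.

## A Proofs of results from Section 1

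### A.1 Proof of Theorem 1.1: the lower bound

Here $K$ is arbitrary, and notation is local to this subsection.

For $c<c_*$ and $n_0\ge1$, let $\mathcal O(c,n_0)$ be the set of $f\in\mathcal D$ with $\mathcal R_n(f,H_n)>c\,\mathcal R_n(f,h)$ for some $n\ge n_0$ and $h>0$. For fixed $n$, both risks are continuous in $f$, so this set is open. By Baire's theorem it suffices to prove that it is dense.

We therefore fix a continuous, compactly supported density $g_0$ with $\sup g_0<1$, and find points of $\mathcal O(c,n_0)$ arbitrarily near it. Fix a small $\eta>0$ and a large integer $k$, and put $v=\sqrt2-1$.

**Step 1: scales.** Let $u$ be a continuous, compactly supported density, and write $u_t=K_t*u$ and $u_0=u$. The densities $u_s$ are tight for bounded $s$, while the mass of $u_t$ on any fixed ball vanishes as $t\to\infty$. Hence, for each $S$, we have $\|u_s-u_t\|\ge2-\eta$ for all $s\le S$ and all sufficiently large $t$.

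Choose $\tau$ such that $\|u-u_t\|\ge2-\eta$ for $t\ge\tau$. Choose $M,r$ with $\int(K-M)_+\le\eta$ and $\int_{|x|>r}K\le\eta$, and set $\varrho=\eta/\mathrm{Vol}\,\mathbb B(0,r\tau)$. Next choose $\tau<t_1<\dots<t_k$, with $t_1^d\ge M/(\varrho\eta^2)$, increasing so rapidly that for each $t\ge0$,
$$\|u_t-u_{t_j}\|\ge2-\eta\ \text{ fails for at most one }j\ge1,\text{ and for none if }t\le\tau.\tag{A.1}$$
Finally, choose $t_0>0$ with $\|u_{t_0}-u\|\le\eta$.

Let $u_t^\circ$ be the periodization of $u_t$ on $\mathbb R^d/L\mathbb Z^d$. For large $L$,
$$\|u_t^\circ-u_s^\circ\|\ge\|u_t-u_s\|-\eta\qquad\text{for all }t\ge0,\ s\in\{0,t_1,\dots,t_k\}.\tag{A.2}$$
For bounded $t$ this follows from tightness. For large $t$, take a ball carrying mass at least $1-\eta/4$ under each of these $u_s$, and take $\lceil8/\eta\rceil$ disjoint translates of it. They stay disjoint modulo $L$ when $L$ is large. Since $\|u_t(\cdot+y)-u_t\|\to0$ for fixed $y$, the ball has $u_t^\circ$-mass at most $\eta/4$ for all large $t$, uniformly in such $L$. This proves (A.2).

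**Step 2: a perturbation of $g_0$.** Let $U_t=L^du_t^\circ$, a bounded periodic function with mean $1$. We take $a>0$ small, then $\lambda>0$ small, and then $n$ large. Define
$$G_t(x)=g_0(x)\big(1-a-av+aU_t(x/\lambda)\big),\qquad m=1-\int G_0.$$
As $\lambda\to0$, periodic averaging and the $L^1$-continuity of translations of $g_0$ give
$$m\to av,\qquad\|G_0-G_{t_j}\|\to a\|u^\circ-u_{t_j}^\circ\|,\qquad\|K_{\lambda t_j}*G_0-G_{t_j}\|\to0.\tag{A.3}$$
Pushing forward by $x\mapsto x/\lambda\bmod L$ contracts $L^1$ and turns convolution with $K_{\lambda t}$ into convolution with $K_t$. It sends $g_0$ to a function converging uniformly to $L^{-d}$. Hence, uniformly in $t>0$ and for $s\in\{0,t_1,\dots,t_k\}$,
$$\|K_{\lambda t}*G_0-G_s\|\ge a\|u_t^\circ-u_s^\circ\|-o(1).\tag{A.4}$$
Fix $\lambda$ so that all errors in (A.3) and (A.4) are at most $\eta a$.

Let $Q_n$ be the uniform density on a cube of volume $mn\lambda^d/\varrho$ at distance $n$ from the origin. Set
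$$g=G_0+mQ_n,\qquad p_0=G_0,\qquad p_j=G_{t_j}+mQ_n\quad(1\le j\le k).$$

**Step 3: kernel estimates under $g$.** We claim that, for a sample from $g$, the following hold up to errors $O(\eta a)$, for all $t>0$ and $j\ge1$, with probability tending to one:
$$\begin{aligned}
\|g-p_0\|&=av,&\|f_{n,\lambda t_0}-p_0\|&=av,&\|f_{n,\lambda t}-p_0\|&\ge a(\|u_t-u\|+v),\\
\|g-p_j\|&=2a,&\|f_{n,\lambda t_j}-p_j\|&=0,&\|f_{n,\lambda t}-p_j\|&\ge a(\|u_t-u_{t_j}\|+2v\mathbf 1\{t\le\tau\}).
\end{aligned}\tag{A.5}$$

The first column follows from (A.2) and (A.3). For $h$ above some fixed $\bar h$, the estimate $f_{n,h}$ has mass at most $1/4$ on the support of $g_0$, so the last column is immediate for small $a$.

For $h\le\bar h$, split the empirical measure as $\mu'+\mu''$, where $\mu''$ is the part on the cube. The two parts move apart as $n\to\infty$, so their contributions to each norm add, up to $o(1)$ uniformly in $h\le\bar h$.

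*The main part.* For $G\in\{G_0,G_{t_1},\dots,G_{t_k}\}$, the family $\{K_h*G_0-G:0\le h\le\bar h\}$ is compact in $L^1$. Its norms are thus attained, up to $\eta a$, by finitely many Lipschitz test functions bounded by $1$. Convolution preserves these bounds, and $\mu'\to G_0$ in probability in the bounded Lipschitz metric. Therefore
$$\|K_h*\mu'-G\|\ge\|K_h*G_0-G\|-2\eta a\qquad\text{for all }h\le\bar h,$$
with probability tending to one.

For any distribution, kernel and fixed $h$, the convolved empirical measure converges to the convolved distribution in expected total variation (Hore and Barber, 2026, Theorem 2.3). Hence $\|K_{\lambda t_j}*(\mu'-G_0)\|\to0$ in probability for $0\le j\le k$.

*The cube.* We have $\|K_h*\mu''\|=m+o(1)$ in probability, for all $h$ at once. If $h\le\lambda\tau$, the balls of radius $r\lambda\tau$ around the observations cover a fraction at most $\eta+o(1)$ of the cube. They carry a fraction at least $1-\eta$ of $K_h*\mu''$. Thus $\|K_h*\mu''-mQ_n\|\ge2m-O(\eta m)$.

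If instead $h=\lambda t_j$ with $j\ge1$, replace $K$ by $\min\{K,M\}$, at cost $O(\eta m)$. The standard deviation, integrated over the cube, is then at most $m\sqrt{M/(\varrho t_j^d)}\le\eta m$. Boundary effects vanish as the cube grows. By McDiarmid's inequality, $\|K_h*\mu''-mQ_n\|=O(\eta m)$ with probability tending to one.

Together with (A.2)–(A.4), these estimates prove (A.5).

**Step 4: hidden oscillations.** Let $w$ be $1$-periodic, equal to $1/\eta$ on $[0,\eta)$ and to $0$ on $[\eta,1)$. For $0\le j\le k$, define
$$F_j(x,y)=p_j(x)+(g(x)-p_j(x))w(y),\qquad\mathcal L_j(\phi)=\int\!\!\int_0^1|\phi(x)-F_j(x,y)|\,dy\,dx.$$
For small $a$ and large $n$, we have $F_j\ge0$ and $\sup F_j<1$. Splitting the inner integral at $y=\eta$ gives
$$\|g-p_j\|+(1-2\eta)\|\phi-p_j\|\le\mathcal L_j(\phi)\le\|g-p_j\|+\|\phi-p_j\|.$$
Put $r_0=2av$ and $r_j=2a$ for $j\ge1$. By (A.5), $\mathbb E_g\mathcal L_j(f_{n,\lambda t_j})\le(1+O(\eta))r_j$. By (A.1) and (A.5), the ratio $\mathcal L_j(f_{n,\lambda t})/r_j$ has the following lower bounds, up to $O(\eta)$:

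| | $j=0$ | $j\ge1$ |
|---|---|---|
| $t\le\tau$ | $1$ | $2+v$ |
| $t>\tau$ | $1+1/v$ | $2$, except for at most one $j$ |

Give weight $v^2/(1+v^2)$ to $j=0$, and divide the remaining weight equally. Each row then has average at least
$$1+\frac{1+v}{1+v^2}-O(1/k)=c_*-O(1/k).$$
So for small $\eta$ and large $k$, some $j$ satisfies $\mathbb E_g\mathcal L_j(f_{n,H_n})>c\,\mathbb E_g\mathcal L_j(f_{n,\lambda t_j})$.

By Lemma A.1 below, the density proportional to $F_j(x,lx_1)$ lies in $\mathcal O(c,n_0)$ for large $l$. Its distance from $g_0$ is at most $a$ times a constant depending only on $\eta$ and $U_0$, which completes the proof. $\square$

**Lemma A.1.** *Let $f^{(l)}$ be the density proportional to $F_j(x,lx_1)$. For any density estimator $\tilde f$ based on $n$ observations,*
$$\lim_{l\to\infty}\mathbb E_{f^{(l)}}\|\tilde f-f^{(l)}\|=\mathbb E_g\mathcal L_j(\tilde f).$$

*Proof.* Periodic averaging shows that $f^{(l)}\to g$ weakly in $L^1$, and that $\|\phi-f^{(l)}\|\to\mathcal L_j(\phi)$ for each fixed $\phi\in L^1$. The densities $f^{(l)}$ have a common integrable majorant. Dominated convergence therefore allows us to replace $\|\tilde f-f^{(l)}\|$ by the bounded statistic $\mathcal L_j(\tilde f)$. The $n$-fold products of $f^{(l)}$ converge to that of $g$ on rectangles, and hence, by domination, against all bounded measurable functions. $\square$

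### A.2 Proof of Theorem 1.2: the upper bound

We apply Theorem 4.2. Fix $f$. For $h<n^{-2}$, almost all the mass of $f_{n,h}$ lies on a set of vanishing volume. For $h>n$, its mass on any fixed ball vanishes. Thus $\mathcal R_n(f,h)\to1$ uniformly outside $[n^{-2},n]$, and restricting the infimum costs a factor $1+o(1)$.

Evaluating Fourier transforms at a nonzero frequency where that of $f$ does not vanish gives $\mathcal R_n(f,h)\ge c\min\{1,h^2\}$, with $c>0$ depending on $f$ and $\alpha$. Inequality (B.1) below gives $\mathcal R_n(f,h)\ge c\min\{1,(nh^d)^{-1/2}\}-n^{-1/2}$. Hence $\inf_h\mathcal R_n(f,h)\ge c'n^{-2/(d+4)}$ for large $n$, and the additive term in Theorem 4.2 is negligible. The formula for $\inf_K\mathsf C(K)$ now follows from Theorem 1.1. $\square$

## B Proofs of results from Section 2

### B.1 Proof of Proposition 2.1: the bias

The convolution power $K_t^{*k}$ is a mixture of the densities $B_{\sigma_1}*\dots*B_{\sigma_k}$, with $\sigma_i$ independent and distributed as $w_t$. Translation by $z$ changes such a density by $O(|z|/\max_i\sigma_i)$ in $L^1$. Moreover,
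$$\sum_{k\ge1}\mathbb E\frac t{\max_{i\le k}\sigma_i}=\int_1^\infty\sum_{k\ge1}(1-x^{-\alpha})^k\frac{dx}{x^2}=\frac\alpha{1-\alpha}.$$
Part 1 follows by letting $m\to\infty$ in the identity $q_t=\sum_{k=1}^mK_t^{*k}(f-q_t)+K_t^{*(m+1)}f$.

For part 2, use $\|Jf-f\|\le2\delta_t+\|Jq_t-q_t\|$ and part 1.

For part 3, we have $w_s([s,t])\le3\varepsilon$. So (2.1) and part 2 give $\|q_s-q_t\|\lesssim\varepsilon\delta_t$, which implies $\delta_t\le2\delta_s$. $\square$

### B.2 Proof of Proposition 2.2: low-density mass

We first show that
$$\alpha\int\min\Big\{f,\sqrt{f/(Ns^d)}\Big\}\lesssim R_s+N^{-1/2}.\tag{B.1}$$
Partition $\mathbb R^d$ into cubes $Q$ of side $s$, with training counts $N_Q$. For $x,z\in Q$ we have $K_s(x-z)\gtrsim\alpha s^{-d}$. With independent random signs $\zeta_i$, Khintchine's inequality and symmetrization give
$$\frac\alpha N\sum_Q\mathbb E\sqrt{N_Q}\lesssim\mathbb E\Big\|\frac1N\sum_i\zeta_iK_s(\cdot-X_i)\Big\|\le2\mathbb E\|f_s-q_s\|+N^{-1/2}\le8R_s+N^{-1/2}.$$
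By Hölder's inequality, $\mathbb E\sqrt{N_Q}\ge(\mathbb EN_Q)^{3/2}/(\mathbb EN_Q^2)^{1/2}\gtrsim\min\{NP(Q),\sqrt{NP(Q)}\}$. Jensen's inequality on each cube now gives (B.1).

Next let $r=s\sqrt\Gamma$ and $y=(2N)^{-1}\min_{|z|\le r}K_s(z)\asymp\alpha/(Nr^d)$. Let $h(x)$ be the contribution to $f_s(x)$ of observations within distance $r$ of $x$. It is either zero or at least $2y$, so $(f_s-f)_+\ge h/2$ on $\{f\le y\}$.

We have $\mathbb Eh=cJf$, where $J$ is a density supported in $\mathbb B(0,r)$ and $c\ge w_s([s,r])\gtrsim\varepsilon$. By Proposition 2.1, $\|Jf-f\|\lesssim R_s$. Hence $P\{f\le y\}\lesssim R_s/\varepsilon$.

On $\{f>y\}$, we have $\sqrt{fY_t}\le\sqrt{Y_t/y}\,\min\{f,\sqrt{f/(Ns^d)}\}$. Since $Y_t/y\lesssim\Lambda^{5d}\Gamma^{-d/2}/\alpha\le\alpha^2$, inequality (B.1) completes the proof. $\square$

### B.3 Proof of Proposition 2.3: enlarging the bandwidth

Put $M=R_s/\varepsilon+N^{-1/2}$. By Propositions 2.1 and 2.2, $\delta_t\lesssim\varepsilon M$ and $\Psi_t(q_t)\lesssim M$. We show that $R_t\le R_s+O(\varepsilon^2M)$. Let $S=\{Nt^dq_t\ge\Lambda\}$.

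On $S$, Jensen's inequality gives
$$\mathbb E(f-f_t)_+\le\mathbb E(f-f_s)_++|q_s-q_t|+\mathbb E|f_t-q_t|.$$
The middle term integrates to $O(\varepsilon R_s)$. The last is $O(\sqrt{q_t/(Nt^d)})$, and its integral over $S$ is $O(\Lambda^{-1/2}M)$.

Off $S$, put $t'=t/\Lambda^3$ and $h_i=N^{-1}\int_s^{t'}B_\sigma(\cdot-X_i)\,w_s(d\sigma)$. By (2.1),
$$(f-f_t)_+\le(f-f_s)_++\int_{t'}^tB_\sigma\mu\;w_s(d\sigma)+\sum_i\min\{f,h_i\}.$$
The middle term contributes $O(\varepsilon^2M)$ in expectation, because $\int_{S^c}B_\sigma f\le\Psi_t(q_t)+O(\delta_t)$.

In the last term, only observations in the $t$-neighborhood $S'$ of $S^c$ matter. On $S'$ we have $Nt^dq_t\lesssim\Lambda$, so $P(S')\lesssim M$. The expected contribution is at most
$$\int_{S'}f(z)\min\{NP(\mathbb B(z,t')),\,3\varepsilon\}\,dz.$$
Where $B_{t'}f\le2q_t$, the minimum is $O(\Lambda^{-2})$. The remaining set has $P$-measure at most $\|B_{t'}f-q_t\|+\delta_t\lesssim\varepsilon M$. The integral is therefore $O(\varepsilon^2M)$. $\square$

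## C Proofs of results from Section 3

### C.1 Proof of Theorem 3.1: comparison of two bandwidths

Write $M=M_s+M_t$, and let $x\preceq y$ mean $x\le y+O(\varepsilon^2M)$. We fix $\kappa$, omit $\mathbb E_\kappa$ from the definitions, and prove the inequalities with probability $1-O(n^{-3})$. This suffices: all terms are bounded, and by Markov's inequality the exceptional values of $\kappa$ have probability at most $1/n$, except on an event of probability $O(n^{-2})$.

Let $\pi_\sigma$ be the restriction of $\mu$ to $\{\ell\ge2\sigma\}$, and define
$$u=\int B_\sigma\pi_\sigma\;w_t(d\sigma),\qquad\tilde f=\theta f_t+\int B_\sigma\mu\;\nu(d\sigma),\qquad W=\bigcup_{i\le N:\ \ell(X_i)\ge2s}\mathbb B(X_i,\ell(X_i)),$$
$$G=\{\omega<1\},\qquad D=\{\ell\ge\rho/\Lambda^3\},\qquad Z=\{\ell\ge3\tau\},\qquad E=\{Nt^df_t<\Lambda\}.$$
We use the following facts.

- On $E$, we have $g=\theta f_t$ and $\varphi=1$.
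- Off $W$, we have $B_\sigma\pi_\sigma=0$ for all $\sigma\ge s$, and so $u=0$. Everywhere, $u\le f_t$.
- If $\ell(x)\ge3\sigma$, then $\ell\ge2\sigma$ on $\mathbb B(x,\sigma)$. If also $x\notin W$ and $\sigma\ge s$, then $B_\sigma\mu(x)=0$.
- $Z\subseteq D\subseteq\{\ell\ge s/\Lambda^3\}$, and $A_t=\int_Z(f-f_t)_+$.

Lemma C.1 below shows that each of the following is $O(\varepsilon^2M)$:
$$\|\tilde f-f_s\|,\qquad\sup_{\sigma\le\tau}\|B_\sigma f_t-f_t\|,\qquad P(W),\tag{C.1}$$
$$\iint\mathbf 1\{\sigma\ge\rho\}\,|B_\sigma\mu-B_\sigma f|\,dx\,\nu(d\sigma),\tag{C.2}$$
$$\Big|\int_Eu-m_t\Big|,\qquad\Big|\iint\mathbf 1\{\sigma<\rho\}B_\sigma\pi_\sigma\,dx\,\nu(d\sigma)-k\Big|,\qquad|k-m_s+\theta m_t|,\tag{C.3}$$
$$\int_{G\setminus D}f_t,\qquad\int_G\int\mathbf 1\Big\{\frac\rho{3\Lambda^3}<\sigma<\rho\Big\}(f_t+B_\sigma\mu)\,\nu(d\sigma)\,dx,\tag{C.4}$$
where $k=\int P\{\ell\ge2\sigma\}\,\nu(d\sigma)$.

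**Proof of (a).** Let $h=\int\mathbf 1\{\sigma<\rho\}B_\sigma(\mu-\pi_\sigma)\,\nu(d\sigma)$. Off $W$ we have $\tilde f=g+h$. Since $L_t=1-\int\min\{f,f_t\}$,
$$L_t-L_s\preceq\int(g-f_t)_++\int h=T-\int(\tilde f-g-h).$$
The last integral is the double integral in (C.3), so the right side is $\preceq\beta_{s,t}$.

**Proof of (b).** Since $\tilde f\ge g$,
$$L_s-L_t\preceq\int_{W^c}(f_t-g)_+\le T-(1-\theta)\int_Eu\preceq T-(1-\theta)m_t=\beta_{s,t}+m_s-m_t.$$

**Proof of (c).** Let $f^\sigma=f\mathbf 1\{\ell<2\sigma\}$. By convexity,
$$T\le\iint\big(f_t-\mathbf 1\{\sigma\ge\rho\}B_\sigma\mu\big)_+dx\,\nu(d\sigma)\preceq\iint(f_t-B_\sigma f^\sigma)_+\,dx\,\nu(d\sigma).$$
For the second step, use (C.2) where $\sigma\ge\rho$. Where $\sigma<\rho$, we have $x\in G$, and the two integrands agree if $x\in D$ and $\sigma\le\rho/(3\Lambda^3)$. The remaining cases are covered by (C.4).

For each $\sigma\le\tau$, the function $f^\sigma$ vanishes on $Z$. Hence
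$$\int(f_t-B_\sigma f^\sigma)_+-P\{\ell\ge2\sigma\}=\int(B_\sigma f^\sigma-f_t)_+\preceq\int(f^\sigma-f_t)_+\le L_t-A_t,$$
where we used (C.1) and Jensen's inequality. Thus $T\preceq k+L_t-A_t$, and (C.3) gives (c).

**Proof of (d).** We split $T=\int\varphi(f_t-g)+\int\omega(f_t-g)_+$. On $Z\setminus W$ we have $g=\theta f_t$, and so $\varphi=1-\omega$. By (C.4) and (C.1),
$$\begin{aligned}\int\varphi(f_t-g)+\theta m_t&\preceq\gamma_{s,t}+\int_D\varphi(f_t-f)\\&\preceq\gamma_{s,t}+\int(1-\omega)(f_t-f)_+-\int_Z(1-\omega)(f-f_t)_+.\end{aligned}\tag{C.5}$$

On $\{\omega>0\}$ we have $\rho=s$. Therefore (C.2) gives $\int\omega(f_t-g)_+\preceq\sup_{s\le\sigma\le\tau}I_\sigma$, where $I_\sigma=\int\omega(f_t-B_\sigma f)_+$. With $\psi=\omega\mathbf 1\{f_t>B_\sigma f\}$, the bound (C.1) yields
$$I_\sigma\preceq\int(B_\sigma\psi)(f_t-f).$$
The function $\omega$ varies by $O(\Lambda^{-3})$ over distances at most $\tau$, so $0\le B_\sigma\psi\le\omega+O(\Lambda^{-3})$.

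Within distance $\sigma$ of $Z$ we have $\ell\ge\sigma$, and hence $B_\sigma f\lesssim\kappa/(Ns^d)$. This is below $f_t$ wherever $\omega>0$, so $\psi=\omega$ there. Consequently $B_\sigma\psi\ge\omega-O(\Lambda^{-3})$ on $Z$. As $L_t\lesssim M$, we obtain
$$I_\sigma\preceq\int\omega(f_t-f)_+-\int_Z\omega(f-f_t)_+.$$
Adding (C.5) gives $T+\theta m_t\preceq\gamma_{s,t}+L_t-A_t$, which is (d).

**Proof of (e).** By (C.3), $m_t\preceq\int\varphi u$. The function $g-\theta u$ is nonnegative and equals $g$ off $W$. Hence
$$\gamma_{s,t}\preceq\int\varphi\big(f\mathbf 1_D-(g-\theta u)\big)\preceq\int_{(G\cap D)\setminus W}(f-g)_+.$$
On $D\setminus W$, scales $\sigma\le\rho/(3\Lambda^3)$ contribute nothing to $\tilde f-g$. By (C.4) we may replace $g$ with $\tilde f$, and by (C.1) with $f_s$. The resulting integral is at most $A_s$. $\square$

**Lemma C.1.** *With probability $1-O(n^{-3})$, we have $L_t\lesssim M$, and all quantities in (C.1)–(C.4) are $O(\varepsilon^2M)$.*

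*Proof.* Each random integral whose mean is bounded below changes by $O(1/N)$ when one observation is replaced. McDiarmid's inequality turns these bounds into bounds with the stated probability, with the deviations absorbed by $\varepsilon^2\Delta$. When an integral over $\sigma$ appears, we apply the inequality after integrating.

*Preliminary bounds.* By Section 2, $\Psi_s(f)\lesssim M$, $R_t\lesssim M$, and $\|B_\sigma f-f\|\lesssim M$ for $\sigma\le t$. Thus $L_t\lesssim M$, and $\Psi_s(p)\lesssim M$ for $p=f_t,\ q_t,\ B_\sigma f$. Since $B_sf\le Y_s$ on $\{\ell\ge2s\}$, this set has measure $O(M)$ under both $P$ and $\mu$.

If $|J|\lesssim s^{-d}$, a variance bound gives, pointwise,
$$\mathbb E|J\mu-Jf|\lesssim\min\Big\{|J|f,\ \sqrt{|J|f/(Ns^d)}\Big\}.\tag{C.6}$$
In particular, $\mathbb E\|B_\sigma\mu-f\|\lesssim M$ for $s\le\sigma\le t$.

*Bounds for (C.1).* By (2.1),
$$\|\tilde f-f_s\|\le\|f_t-f_\tau\|\le\int_\tau^t\|B_\sigma\mu-f_t\|\,w_\tau(d\sigma),$$
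and this range of scales has weight $O(\varepsilon^2)$. Since $t|\nabla K_t|\lesssim K_t$, inequality (C.6) and Proposition 2.1 give $t\|\nabla f_t\|\lesssim M$. So the second quantity is $O(\Lambda^{-3}M)$. Finally, $P(W)\le\kappa\,\mu\{\ell\ge2s\}\lesssim M/\Lambda$.

*Bounds for (C.2) and (C.3).* For $\sigma\ge s$, put $S_\sigma=\{N\sigma^df_t\ge\Lambda\}$ and $y_\sigma=\sqrt\Lambda/(N\sigma^d)$. For any $V\ge0$,
$$\int_{S_\sigma}V\le\int(V-y_\sigma)_++\Lambda^{-1/2}\Psi_s(f_t),\qquad\mathbb E(V-y_\sigma)_+\le\min\Big\{\sqrt{\mathbb EV^2},\ \frac{\mathbb EV^2}{y_\sigma}\Big\}.$$

First take $V=|B_\sigma\mu-B_\sigma f|$ with $\sigma\le\tau$, so that $S_\sigma=\{\sigma\ge\rho\}$. Then $\mathbb EV^2\lesssim B_\sigma f/(N\sigma^d)$, and $\mathbb E\int(V-y_\sigma)_+\lesssim\Lambda^{-1/2}\Psi_s(B_\sigma f)$. This bounds (C.2).

Next take $V=B_\sigma\pi_\sigma$ with any $\sigma\ge s$. If $\mathbb EV(x)>0$, then $\ell(x)\ge\sigma$, so $\mathbb EV\lesssim\kappa/(N\sigma^d)$. Therefore $\mathbb EV^2\lesssim\mathbb EV/(N\sigma^d)$, and
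$$\mathbb E\int(V-y_\sigma)_+\lesssim\Lambda^{-1/2}P\{\ell\ge2\sigma\}\lesssim\Lambda^{-1/2}M.$$
Integrate against $w_t$, using $E^c\subseteq S_\sigma$ for $\sigma\ge t$, and also against $\nu$. This shows that the restrictions to $E$ and to $\{\sigma<\rho\}$ in (C.3) can be removed at cost $O(\varepsilon^2M)$. The unrestricted integrals concentrate around their means $m_t$ and $k$. Lastly, $k=m_s-\theta m_\tau$ and $0\le m_\tau-m_t\le w_\tau([\tau,t])P\{\ell\ge2\tau\}\lesssim\varepsilon^2M$.

*Bounds for (C.4).* Let $G^+$ and $G^{++}$ be the neighborhoods of $G$ of radii $t$ and $2t$. On $G^{++}$ we have $f_t\le Y_s$, so $\int_Gf_t$ and $P(G^{++})$ are $O(M)$. Also $\mu(G^+)\le\int_{G^{++}}B_t\mu\lesssim M$.

Since $\rho(x)\asymp\rho(z)$ for $|x-z|\le t$, Fubini's theorem gives
$$\int_G(B_{c\rho(x)}\pi)(x)\,dx\lesssim\pi(G^+)\lesssim M\qquad\text{for }0<c\le1,\ \pi\in\{P,\mu\}.$$
As $\nu(d\sigma)\le\alpha\,d\sigma/\sigma$, the second quantity in (C.4) is $O(\alpha M\log\Lambda)=O(\varepsilon^2M)$.

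On $G\setminus D$ we have $N\rho^df_t\le2\Lambda$ and $NP(\mathbb B(x,\rho/\Lambda^3))>\kappa$. So $f_t\lesssim\Lambda^{-1}B_{\rho/\Lambda^3}f$ there, and the last display bounds the first quantity. $\square$

### C.2 Proof of Proposition 3.2: estimation

Let $\chi(y)=\mathbb P_\kappa\{\kappa\ge y/\varepsilon\}$, a continuous, compactly supported function on $[0,\infty)$. Polynomials multiplied by $e^{-y/2}$ are dense in $C_0[0,\infty)$. Indeed, a finite signed measure annihilating them has a Laplace transform whose derivatives all vanish at $1/2$, so it is zero.

Approximating $e^{y/2}\chi(y)$, we obtain a finitely supported sequence $(c_j)$, depending only on $\varepsilon$, such that
$$\Big|\sum_jc_je^{-y}\frac{y^j}{j!}-\chi(y)\Big|\le\varepsilon^2e^{-y/2}\qquad(y\ge0).$$

Condition on the training sample. Let $\phi$ take values in $[0,1]$, and let $r(\cdot)\ge s/\Lambda^3$ satisfy $r(z)\asymp r(x)$ whenever $|x-z|\le r(x)$. We estimate
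$$\Theta=\mathbb E_\kappa\int\phi f\,\mathbf 1\{\ell\ge r\}=\int\phi(x)\,\chi\big(\varepsilon NP(\mathbb B(x,r(x)))\big)f(x)\,dx$$
by $\hat\Theta=(\varepsilon N)^{-1}\sum_x\phi(x)c_{j(x)}$. The sum is over validation points, and $j(x)$ counts the other validation points in $\mathbb B(x,r(x))$.

Adding a point $z$ changes $\hat\Theta$ by at most $C_{d,\alpha}/n$. To see this, cover the possible locations of affected points by $O(1)$ sets whose diameters are below all the relevant radii. Each set contains at most $J+1$ affected points with $j(x)\le J$, where $J$ is the largest index with $c_J\ne0$.

Consequently, McDiarmid's inequality applies. Also, replacing the validation sample size by a Poisson variable of mean $\varepsilon N$ changes the expectation by at most $C_{d,\alpha}/\sqrt n$. For the Poisson sample, Mecke's formula bounds the bias by
$$\varepsilon^2\int f(x)\,e^{-\varepsilon NP(\mathbb B(x,s'))/2}dx\le\varepsilon^2\Big(\|f-B_{s'}f\|+\int\min\{B_{s'}f,Y_s\}\Big)\lesssim\varepsilon^2M_s,$$
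where $s'=s/\Lambda^3$.

Taking $\phi=1$ and $r=2\sigma$, and averaging over $\sigma\sim w_s$, gives $\hat m_s$ for any $s$. Averaging preserves the bias and bounded-difference estimates. Taking $\phi=\varphi$ and $r=\rho/\Lambda^3$ estimates the remaining unknown term in $\gamma_{s,t}$. Substituting these estimates defines $\hat\beta_{s,t}$ and $\hat\gamma_{s,t}$. $\square$

## D Proofs of results from Section 4

### D.1 Proof of Lemma 4.1: the game

Let $c=c_*-1=(1+\sqrt2)/2$. If $b_k\le b_j$ and $v_k\le v_j$, the inequality for $k$ implies the one for $j$, because $c\ge1$. So we may discard dominated points, and order the rest with $b$ increasing and $v$ decreasing. The cost is then $b_{\max\{i,j\}}+(v_i-v_j)_+$.

By the minimax theorem, it suffices to find, for each random index $J$, an independent index $I$ with
$$\mathbb E\big[b_{\max\{I,J\}}+(v_I-v_J)_+\big]\le c\,\mathbb E[b_J+v_J].$$
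Define its law by $\mathbb P\{I\le k\}=\Xi(\mathbb P\{J\le k\})$, where $\Xi(x)=\min\{1,cx/(1-x)\}$.

The sequence $b$ is a nonnegative combination of the sequences $\mathbf 1\{j>k\}$, and $v$ is a nonnegative combination of the sequences $\mathbf 1\{j\le k\}$. Both sides are additive under these decompositions. With $x=\mathbb P\{J\le k\}$, it remains to check that
$$1-x\,\Xi(x)\le c(1-x),\qquad(1-x)\,\Xi(x)\le cx.$$
The second inequality holds by definition, and the first is clear if $\Xi(x)=1$. Otherwise, with $y=1-x$, the first reads $1\le c(2y+1/y-2)$. This holds because $2y+1/y\ge2\sqrt2$ and $c(2\sqrt2-2)=1$. $\square$

### D.2 Proof of Theorem 4.2: the oracle inequality

Let $h_*$ minimize $R_h$ over $[n^{-2},n]$, and write $R_*=R_{h_*}$. Choose $j\in\mathcal T$ with $\Gamma^2\le j/h_*\le\Gamma^3$. By Proposition 2.3, both $R_j$ and $R_{j/\Gamma}$ are at most $(1+O(\varepsilon))R_*+O(\Delta)$.

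Given $k$ candidate densities and $m$ independent observations, the minimum distance estimate has total variation error at most three times the best error plus $O(\sqrt{\log(k/\delta)/m})$, with probability $1-\delta$ (Devroye and Lugosi, 2001, Chapter 6).

Since $|\mathcal T|=O(\log n)$, the following hold together with probability $1-O(1/n)$:

- this guarantee for $\hat f$;
- Theorem 3.1 and Proposition 3.2 throughout $\mathcal T$;
- $|L_t-R_t|\le\Delta$ for all $t\in\mathcal T\cup\Gamma^{-1}\mathcal T$.

On this event,
$$z_j\lesssim R_*+\Delta,\qquad\varepsilon^2M_t\lesssim\varepsilon(z_t+R_*)+\Delta.$$
Let $\eta$ denote any quantity of order $\sqrt\varepsilon R_*+\Delta$. For small $\varepsilon$, each remainder $O(\varepsilon z_t)$ is absorbed by the corresponding term $\sqrt\varepsilon z_t$ in the selector. Parts (c) and (e) of Theorem 3.1 thus give
$$b_j\le L_j-A_j+\eta,\qquad v_j\le\min\{m_j,A_j\}+\eta,\qquad b_j+v_j\le L_j+\eta.$$

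For $i>j$, part (a) gives $L_i\le L_j+b_i+\eta$. For $i<j$, inequality (3.1) gives $L_i\le2L_j-2v_j+v_i+\eta$. So for every $i\in\mathcal T$,
$$L_i\le2L_j-(b_j+v_j)+\max\{b_i,\ b_j+v_i-v_j\}+\eta.$$
By Lemma 4.1, and since $c_*\ge2$,
$$\sum_i\xi_iL_i\le2L_j+(c_*-2)(b_j+v_j)+\eta\le c_*L_j+\eta.$$
Hence $\mathbb ER_{H_n}\le(c_*+O(\sqrt\varepsilon))R_*+O(\Delta)$.

It remains to pass from $N$ to $n$ observations. The estimate $f_{n,h}$ is the average of the estimates based on subsamples of size $N$, so $\mathcal R_n(f,h)\le R_h$ by convexity. McDiarmid's inequality and a union bound over $\mathcal T$ then give $\mathcal R_n(f,H_n)\le\mathbb ER_{H_n}+O(\Delta)$.

Conversely, put $p=(n-N)/n$. Jensen's inequality, conditional on the training sample, gives
$$\mathcal R_n(f,h)\ge(1-p)R_h-p\,\delta_h/2\ge(1-2p)R_h.$$
Since $p\le\varepsilon+1/n$ and $\sqrt\varepsilon=\alpha^{1/6}$, the theorem follows. $\square$
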